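# Smoothing Multivariate Longitudinal Data for All Contrasts at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint smoother of $q$ longitudinal outcomes returns one fitted vector, from which all linear combinations of the means are read. We determine how much this must cost, relative to the minimax estimator of each combination. We consider pointwise estimation in large samples, with Gaussian errors, well-spread observation times, and within-subject covariances comparable to $\Sigma\otimes I$ for a known $\Sigma$. When each mean has a bounded second derivative, the smallest attainable worst-case ratio of mean squared errors has exact order $q^{4/25}$ for diagonal $\Sigma$, and $q^{1/5}$ for the least favorable $\Sigma$. A matrix-weighted average of local linear fits attains the latter order, and no nonlinear estimator improves on it. For slopes, linear estimators must pay order $q^{3/5}$ in the worst case, whereas the optimal exponent is $2/5$. We obtain the exponents for every integer smoothness and every derivative of lower order. We also show that uniform-kernel smoothing with one bandwidth per outcome has an unbounded ratio even for two outcomes.

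**Keywords:** D-Optimality, Local Polynomial Regression, Longitudinal Data, Minimax Risk, Multivariate Regression.

## 1 Introduction

Local polynomial smoothing of one longitudinal outcome is well understood (Wang, 2003; Chen and Jin, 2005; Chen, Fan and Jin, 2008). Xiang, Qiu and Pu (2013) extended it to $q$ correlated outcomes, each with its own bandwidth. Such a fit also estimates every linear combination of the means, which we call a contrast. This paper asks how good all these implied estimates can be at the same time.

The question arises in their analysis of the Framingham Heart Study, where systolic and diastolic blood pressure receive bandwidths 9 and 5. A physician will also want pulse pressure, the difference of the two. In a linear model, the Gauss–Markov theorem provides one fit that serves all contrasts. In smoothing, the difference of two strongly correlated outcomes has little noise and calls for a narrow window, while each outcome calls for a wider one. Each contrast could be smoothed separately, but the reported curves would then fail to add up. We define the *price* of a single fit as the largest ratio, over contrasts, of its risk to the minimax risk.

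Several earlier results bear on this price. For one linear functional on a convex class in Gaussian noise, an affine estimator is minimax up to a factor 1.25 (Donoho, 1994), but it need not depend linearly on the functional. On an ellipsoid, one penalized fit is linear minimax for all functionals (Kuks and Olman, 1972; Li, 1982). Separate smoothness bounds for separate outcomes, however, do not define an ellipsoid. Bickel and Ritov (2003) studied the related plug-in problem for root-$n$ estimable functionals. The polyhedral estimator of Juditsky and Nemirovski (2020) reconciles finitely many functional estimates, and it supplies one of our upper bounds. Closest to our lower bounds are the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023). An argument of their type settles the case of diagonal covariance, but correlation raises the exponent and needs a different construction. We know of no earlier determination of the price for multivariate smoothing.

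Section 2 gives the assumptions and the estimators. Section 3 gives upper and lower bounds with matching exponents. Section 4 examines the use of one bandwidth per outcome, and Section 5 lists some remaining questions. Proofs are in the appendix.

## 2 Proposed Method

We work conditionally on the times $t_{ij}\in[0,1]$ in the model

$$y_{ij}=m(t_{ij})+\varepsilon_{ij}\in\mathbb R^q,\qquad j=1,\dots,J,\quad i=1,\dots,n. \tag{1}$$

Subjects are independent. The errors of subject $i$, stacked by outcome, have distribution $N(0,V_i)$. Fix integers $0\le k\le p$ and an interior point $t$. The target is $\theta=m^{(k)}(t)$. The class $\mathcal M$ consists of all $m$ for which each $m_l^{(p)}$ is Lipschitz with constant 1. Unequal constants reduce to this case by rescaling the outcomes. Put

$$\beta=p+1,\qquad \gamma=\frac1{2p+3},\qquad \alpha=\frac{2k+1}{2p+3},\qquad r_n=n^{-(1-\alpha)/2}.$$

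We use two conditions.

**(C1)** For some $\delta_n=o(n^{-\gamma})$ and constants $0<c_1\le c_2$, every interval $I\subset[0,1]$ of length at least $\delta_n$ contains between $c_1n|I|$ and $c_2n|I|$ of the $t_{ij}$.

**(C2)** For a known positive definite $\Sigma$ and some $\kappa\ge1$, we have $\kappa^{-1}\Sigma\otimes I_J\preceq V_i\preceq\kappa\,\Sigma\otimes I_J$ for all $i$.

Suppose the subjects' time vectors are i.i.d., with marginal densities bounded away from zero and infinity. Then (C1) holds almost surely for large $n$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Tied times are allowed. Condition (C2) covers the simulation models of Xiang, Qiu and Pu (2013), and it does not limit the correlation between outcomes.

For $a\in\mathbb R^q$ and a vector estimator $\widehat\theta$, define the minimax risk and the price by

$$R^*(a)=\inf_T\sup_{m\in\mathcal M}E(T-a^T\theta)^2,\qquad 
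\Lambda(\widehat\theta)=\sup_{a\ne0}\frac{\sup_{m\in\mathcal M}E(a^T\widehat\theta-a^T\theta)^2}{R^*(a)}. \tag{2}$$

Here $T$ ranges over all estimators based on all the data, so $\Lambda\ge1$.

Let $\widehat\theta(u)$ be the $k$th derivative at $t$ of the ordinary least squares polynomial of degree $p$, fitted to the observations with $|t_{ij}-t|\le n^{-\gamma}u$. Choose a grid $\mathcal U=\{u_0,2u_0,4u_0,\dots,u_1\}$ with $u_0<u_1$ and

$$u_0^{2\beta+1}\le\lambda_{\min}(\Sigma)/q^2,\qquad u_1^{2\beta+1}\ge\lambda_{\max}(\Sigma). \tag{3}$$

Given a positive weight $w_{ul}$ for each bandwidth and outcome, set

$$D_u=u^{2(\beta-k)}\operatorname{diag}(w_{u1}^{-1},\dots,w_{uq}^{-1}),\qquad \Gamma_u=D_u+u^{-2k-1}\Sigma,\qquad \Omega=\Big(\sum_{u\in\mathcal U}\Gamma_u^{-1}\Big)^{-1}.$$

We choose the weights by the D-optimality criterion

$$\text{maximize }\log\det\Omega^{-1}\quad\text{subject to}\quad w_{ul}\ge\frac1{q|\mathcal U|},\quad\sum_{u,l}w_{ul}=2, \tag{4}$$

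and propose the linear estimator

$$\widehat\theta_D=\Omega\sum_{u\in\mathcal U}\Gamma_u^{-1}\widehat\theta(u). \tag{5}$$

Problem (4) does not involve $n$. It is concave, because $x^T(B+W^{-1})^{-1}x=\min_v\{(x-v)^TB^{-1}(x-v)+v^TWv\}$ is concave in $W$ for positive definite $B$ and $W$.

For high derivatives we also need a nonlinear estimator. Write $\|a\|_\Sigma^2=a^T\Sigma a$, and for $\tau\ge1$ define the norm

$$\|a\|_{(\tau)}=\min_{\sum_{u\in\mathcal U}a_u=a}\Big\{\tau\sum_uu^{\beta-k}\|a_u\|_1+\Big(\sum_uu^{-2k-1}\|a_u\|_\Sigma^2\Big)^{1/2}\Big\}. \tag{6}$$

This is an interpolation norm of the type introduced by Lions and Peetre (1964). Take a $1/2$-net $\mathcal N$ of the unit sphere of $\|\cdot\|_{(1)}$ with at most $5^q$ points. For $a\in\mathcal N$, let $T_a=\sum_ua_u^T\widehat\theta(q^\gamma u)$, where $(a_u)$ attains (6) with $\tau=1$. Following Juditsky and Nemirovski (2020), let $\widehat\theta_P$ minimize $\max_{a\in\mathcal N}|T_a-a^T\vartheta|$ over $\vartheta$, taking the minimizer of least Euclidean norm.

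## 3 Asymptotic Properties

Below, $c$ and $C$ are positive constants that depend only on $p,\kappa,c_1$ and $c_2$. In particular, they do not depend on $q$ or $\Sigma$. "For large $n$" refers to a threshold that may also depend on $q$, $\Sigma$, $t$ and the sequence $\delta_n$, but not on the contrast or the estimator.

**Proposition 1** Under (C1) and (C2), the following hold for large $n$.

(i) $c\,r_n^2\|a\|_{(1)}^2\le R^*(a)\le Cr_n^2\|a\|_{(1)}^2$ for all $a$.

(ii) $\Lambda(\widehat\theta_D)\le Cq^{\alpha}$.

(iii) $\Lambda(\widehat\theta_P)\le Cq^{1-\alpha}$.

Thus the price can be kept bounded however close $\Sigma$ is to singular. Our main result shows that the smaller of the two exponents cannot be improved. Note that $\alpha<1/2$ when $k\le p/2$, and $\alpha>1/2$ otherwise.

**Proposition 2** For every $q$, and for each statement below, there is a positive definite $\Sigma$ such that the statement holds for large $n$ under (C1) and (C2).

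(i) Every estimator that is affine in the responses has $\Lambda\ge cq^\alpha$.

(ii) If $k\le p/2$, every estimator has $\Lambda\ge cq^\alpha$.

(iii) If $k>p/2$ and $\eta>0$ is given, every estimator has $\Lambda\ge c_\eta q^{1-\alpha-\eta}$. The constant $c_\eta>0$ depends only on $\eta,p,\kappa,c_1$ and $c_2$.

**Corollary 1** In the worst case over $\Sigma$, linear estimators attain the optimal order in $q$ of the large-sample price if and only if $k\le p/2$.

The corollary is immediate from the two propositions. It contrasts with the case of a single functional, where linear estimators are always nearly minimax. The proof of Proposition 2 also shows that its bounds hold against a simpler benchmark, namely smoothing the scalar response $a^Ty_{ij}$ with its own best bandwidth.

A price must be paid even for uncorrelated outcomes, but its exponent is smaller.

**Proposition 3** Assume (C1), and (C2) with any $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_q^2)$. The following hold for large $n$.

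(i) Separate least squares fits with bandwidths $h_l=\{\sigma_l^2/(nq^{1-\alpha})\}^\gamma$ have $\Lambda\le Cq^{\alpha(1-\alpha)}$.

(ii) Every estimator has $\Lambda\ge cq^{\alpha(1-\alpha)}$.

For local linear estimation of the mean, part (i) multiplies each outcome's usual bandwidth by $q^{-4/25}$. Table 1 lists the most common cases.

Table 1: Exponent of $q$ in the smallest attainable price. Starred entries are sharp up to $q^\eta$ for every $\eta>0$. The others are sharp up to constants.

| $(p,k)$ | Diagonal $\Sigma$ | Worst $\Sigma$, linear estimators | Worst $\Sigma$, all estimators |
|---|---|---|---|
| (1, 0) | 4/25 | 1/5 | 1/5 |
| (1, 1) | 6/25 | 3/5 | 2/5* |
| (2, 0) | 6/49 | 1/7 | 1/7 |
| (2, 1) | 12/49 | 3/7 | 3/7 |
| (2, 2) | 10/49 | 5/7 | 2/7* |

## 4 Comparison with One Bandwidth per Outcome

By Proposition 3, a bandwidth vector suffices for uncorrelated outcomes. A direct calculation shows that it can fail for correlated ones.

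The estimator of Xiang, Qiu and Pu (2013) is a weighted local polynomial fit. For subject $i$, its weight matrix is $K_i^{1/2}(\tilde I_i\widehat V_i\tilde I_i)^+K_i^{1/2}$. Here $K_i=\operatorname{diag}\{h_l^{-1}K((t_{ij}-t)/h_l)\}$, the diagonal matrix $\tilde I_i$ indicates the nonzero entries of $K_i$, and $+$ denotes the Moore–Penrose inverse.

**Proposition 4** Assume (C1). Let $q=2$ and $V_i=\Sigma\otimes I_J$, where $\Sigma$ has unit variances and correlation $\rho\in[0,1)$. Use the uniform kernel, with $\widehat V_i=V_i$ or $\widehat V_i=I$. For large $n$, and all nonrandom $h_1,h_2\in(0,1]$ for which the fit is unique, this estimator has

$$\Lambda\ge c(1-\rho)^{-\alpha(1-\alpha)}.$$

The result covers joint smoothing, separate smoothing and a common bandwidth, even with oracle bandwidths. For $p=1$ and $k=0$, the bound is $c(1-\rho)^{-4/25}$. In the same model, the price of (5) is bounded uniformly in $\rho$.

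## 5 Concluding Remarks

Under (C1) and (C2), the Gauss–Markov principle that one fit serves all contrasts survives smoothing only up to a power of $q$. The exponent is $\alpha(1-\alpha)$ for diagonal covariance and $\min(\alpha,1-\alpha)$ for the least favorable covariance.

Several questions remain. First, for $k>p/2$ we have found the exponent but not the exact order, and $\widehat\theta_P$ requires a linear program of exponential size. Second, the constants have not been optimized, so the bounds do not quantify the loss in a particular data set. Third, we have taken the smoothness bounds as known and the responses as complete. Adaptation and missing components need further work.

## Appendix

### Preliminary bounds

Let $W_{ij}(h)$ be the weights of the least squares estimator of the $k$th derivative with bandwidth $h$, where $C\delta_n\le h\le1$. The window contains $p+1$ intervals of length $h/(2p+1)$, separated by gaps of that length. Each holds at least $cnh$ design points. Hence the Gram matrix of the powers of $(t_{ij}-t)/h$ has smallest eigenvalue at least $cnh$. It follows that

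$$|W_{ij}(h)|\le\frac{C\,I(|t_{ij}-t|\le h)}{nh^{k+1}},\qquad \sum_{i,j}W_{ij}(h)P(t_{ij})=P^{(k)}(t)\quad\text{for }\deg P\le p. \tag{A.1}$$

For $h\le h'$, this gives

$$\sum_{i,j}|W_{ij}(h)W_{ij}(h')|\le C(h/h')^{1/2}(nh^{2k+1})^{-1/2}(nh'^{\,2k+1})^{-1/2}.$$

Suppose $a=\sum_ua_u$, where $u$ runs over a finite geometric progression with ratio 2. Taylor's theorem, (C2) and the Schur test show that $\sum_ua_u^T\widehat\theta(u)$ satisfies

$$|\text{bias}|\le Cr_n\sum_uu^{\beta-k}\|a_u\|_1,\qquad \text{variance}\le Cr_n^2\sum_uu^{-2k-1}\|a_u\|_\Sigma^2. \tag{A.2}$$

The single bandwidth $u=(\|a\|_\Sigma/\|a\|_1)^{2\gamma}$ stays in a compact subset of $(0,\infty)$ as $a$ varies. Using it gives

$$R^*(a)\le Cr_n^2\|a\|_\Sigma^{2(1-\alpha)}\|a\|_1^{2\alpha}. \tag{A.3}$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\varphi_h(x)=c_*h^{\beta-k}(x-t)^k\phi((x-t)/h)/k!$. For a small constant $c_*$ and all $h\ge\delta_n$,

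$$|\varphi_h^{(\beta)}|\le1,\qquad \varphi_h^{(k)}(t)=c_*h^{\beta-k},\qquad \sum_{i,j}\varphi_h(t_{ij})^2\le nh^{2\beta+1}/\kappa. \tag{A.4}$$

### Proof of Proposition 1

We first show that, for $1\le\tau\le\sqrt q$,

$$R^*(a)\ge c\,r_n^2\tau^{-2\alpha}\|a\|_{(\tau)}^2. \tag{A.5}$$

Choose $v$ with $v^Ta=\|a\|_{(\tau)}$ and $v^Ta'\le\|a'\|_{(\tau)}$ for all $a'$. The linear form $(a_u)\mapsto\sum_uv^Ta_u$ is dominated by the sum of the two norms in (6). It therefore splits into two forms, each dominated by one of them. That is, there are vectors $\xi_u$ with

$$\|v-\xi_u\|_\infty\le\tau u^{\beta-k},\qquad \sum_uu^{2k+1}\|\xi_u\|_{\Sigma^{-1}}^2\le1.$$

By (3), $u_0^{2k+1}\|v-\xi_{u_0}\|_{\Sigma^{-1}}^2\le1$ and $\|\xi_{u_1}\|_\infty\le u_1^{\beta-k}$. Replace $\xi_{u_0}$ by $v$, and set $\xi_{2u_1}=0$. The displayed sum is now at most 5, and $\|\xi_u-\xi_{2u}\|_\infty\le C\tau u^{\beta-k}$ for all $u\in\mathcal U$. Define

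$$g(x)=\frac{x^k}{k!}\sum_{u\in\mathcal U}(\xi_u-\xi_{2u})\phi(x/u).$$

The sum equals $v$ for $|x|\le u_0/2$. For $u/2\le|x|\le u$, it equals the convex combination $\xi_{2u}+(\xi_u-\xi_{2u})\phi(x/u)$. Hence $g^{(k)}(0)=v$ and, since $k<\beta$, $\|g^{(\beta)}(x)\|_\infty\le C\tau$ for all $x$.

We now rescale, as in Donoho and Low (1992). Let $h=(\tau^2/n)^\gamma$ and $m(x)=c\tau^{-1}h^\beta g((x-t)/h)$. For small $c$, we have $m\in\mathcal M$. By (C1),

$$\sum_{i,j}\|m(t_{ij})\|_{\Sigma^{-1}}^2\le C\tau^{-2}nh^{2\beta+1}\sum_uu^{2k+1}\|\xi_u\|_{\Sigma^{-1}}^2\le C.$$

By (C2), the Kullback–Leibler divergence between the means $m$ and 0 is thus bounded. Their targets differ by $c\,r_n\tau^{-\alpha}\|a\|_{(\tau)}$, so Le Cam's two-point bound proves (A.5). Part (i) follows from (A.5) with $\tau=1$ and (A.2).

For (ii), let $a_u=\Gamma_u^{-1}\Omega a$. Then $\sum a_u=a$, $a^T\widehat\theta_D=\sum a_u^T\widehat\theta(u)$ and $\sum a_u^T\Gamma_ua_u=a^T\Omega a$. The Cauchy–Schwarz inequality gives $(\sum u^{\beta-k}\|a_u\|_1)^2\le2\sum a_u^TD_ua_u$. By (A.2), the risk of $a^T\widehat\theta_D$ is at most $Cr_n^2a^T\Omega a$.

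To bound this quantity, we adapt the argument of Kiefer and Wolfowitz (1960). The partial derivatives of the objective in (4) are

$$d_{ul}=u^{2(\beta-k)}w_{ul}^{-2}(\Gamma_u^{-1}\Omega\Gamma_u^{-1})_{ll}\ge0.$$

Since $D_u\preceq\Gamma_u$, we have $\sum w_{ul}d_{ul}=\sum_u\operatorname{tr}(\Omega\Gamma_u^{-1}D_u\Gamma_u^{-1})\le q$. The numbers $w_{ul}-1/(q|\mathcal U|)$ range over a probability simplex. At the maximum, each $d_{ul}$ is at most the average of the derivatives under these probabilities. Hence $d_{ul}\le q$, and Cauchy–Schwarz yields

$$\|D_ua_u\|_\infty\le\sqrt q\,u^{\beta-k}(a^T\Omega a)^{1/2}.$$

Let $(a_u')$ attain (6) with $\tau=\sqrt q$. Then

$$a^T\Omega a=\sum_ua_u'^TD_ua_u+\sum_uu^{-2k-1}a_u'^T\Sigma a_u\le(a^T\Omega a)^{1/2}\|a\|_{(\sqrt q)}.$$

Now (A.5) gives $r_n^2a^T\Omega a\le Cq^\alpha R^*(a)$, which proves (ii).

For (iii), (A.2) shows that each $T_a$ has squared bias at most $Cr_n^2q^{1-\alpha}$ and variance at most $Cr_n^2q^{-\alpha}$. There are at most $5^q$ of these Gaussian variables. So $M=\max_{a\in\mathcal N}|T_a-a^T\theta|$ satisfies $EM^2\le Cr_n^2q^{1-\alpha}$. By construction, $|a^T(\widehat\theta_P-\theta)|\le2M$ on $\mathcal N$. The net property extends this to $|a^T(\widehat\theta_P-\theta)|\le4M\|a\|_{(1)}$ for every $a$. Part (i) completes the proof. ∎

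### Proof of Proposition 2

We build latent levels with increasing noise, and let outcomes load on adjacent levels. An estimator with a small price must follow the quietest level and nearly ignore the noisiest. The loadings make it costly to switch between these behaviors at any level.

*Step 1: The loadings.* Let $b\ge16$ be a power of 4, and put $L=\log_2b$. In this proof, constants may also depend on $b$. The space $\mathbb R^b$ has $b/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm b^{-1/2}$ (Cameron and Seidel, 1973; see Boykin et al., 2005). We use eight of them. Since $\Lambda\ge1$, we may assume $q\ge4b$. Let $N$ be the largest integer with $4b^N\le q$.

For $\nu=0,\dots,N$, let $E_\nu$ be a coordinate space made of $K_\nu=(b/2)^{N-\nu}$ consecutive blocks of length $b^\nu$. Then $\dim E_\nu=2\dim E_{\nu-1}$. Let $\iota_1$ and $\iota_2$ embed $E_{\nu-1}$ as the first and second halves of $E_\nu$. In $E=\bigoplus_\nu E_\nu$ we define *rows* $f$, each with a partner $\tilde f$, arranged in *links* and *groups*.

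- Link 0 consists of the coordinate vectors $f=\tilde f$ of $E_0$. Each forms its own group.
- For $\nu\ge1$, assign one basis to each pair $(d,\epsilon)\in\{1,2\}\times\{-1,1\}$. Use four of the bases for odd $\nu$ and the other four for even $\nu$. Let $e$ run through the $(\nu-1)$th tensor power of the assigned basis, placed in each block of $E_{\nu-1}$. Link $\nu$ consists of the vectors
$$f=e+\epsilon\iota_de,\qquad\text{with partners}\qquad \tilde f=e-\epsilon\iota_de.$$
The rows arising from one block form a group.

Link $\nu$ has at least $K_\nu$ groups, of equal size and with disjoint supports. There are at most $4b^N$ rows in total, and they span $E$. Let $A$ be the matrix of these rows, padded with zero rows to have $q$ rows. We need two of its properties.

First, for a row $f$ of link $\nu$ and any row $f'$,

$$|f^T\tilde f'|\le Cb^{-\nu/2}, \tag{A.6}$$

and the product vanishes unless $f'$ lies in one of at most $b+2$ groups of links $\nu-1,\nu,\nu+1$. Products involving link 0 are immediate. Within a link $\nu\ge1$, the product is $e^Te'\{1-\epsilon\epsilon'I(d=d')\}$. It vanishes if the blocks differ or if $(d,\epsilon)=(d',\epsilon')$. Otherwise the bases differ, and $|e^Te'|=b^{-(\nu-1)/2}$.

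Links $\nu$ and $\nu+1$ overlap only in $E_\nu$. There $\iota_de$ lies in one block, in which it is the tensor product of a coordinate vector of $\mathbb R^b$ with $e$. The two links use different bases, so the product is at most $b^{-(\nu-1)/2}$ in absolute value. Each block of $E_\nu$ meets at most $b$ groups of link $\nu$. This proves the first property.

Second, for a matrix $G$ on $E$, let $\operatorname{tr}_\nu G$ be the mean of its diagonal entries on $E_\nu$. The average of $f^TG\tilde f$ over link 0 is $\operatorname{tr}_0G$. Over a link $\nu\ge1$,

$$\operatorname{ave}f^TG\tilde f=\operatorname{tr}_{\nu-1}G-\operatorname{tr}_\nu G,\qquad \operatorname{ave}f^TG(\epsilon\iota_de)=\operatorname{tr}_\nu G. \tag{A.7}$$

Indeed, for fixed $(d,\epsilon)$, the vectors $e$ form an orthonormal basis of $E_{\nu-1}$. The cross terms sum to traces that do not depend on this basis, so they cancel between $\epsilon=1$ and $\epsilon=-1$.

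*Step 2: Reduction to a normal mean.* Take $0<s_0\le\dots\le s_N$, and put $s_{-1}=s_0$. Let $S$ be the diagonal matrix equal to $s_\nu^2I$ on $E_\nu$. Set

$$\Sigma=ASA^T+\zeta I,$$

with $\zeta>0$ chosen below. For $z\in\mathcal Z=\{z:\|Az\|_\infty\le1\}$ and $h=n^{-\gamma}$, the mean $m=\varphi_hAz$ belongs to $\mathcal M$, and $\theta=c_*r_nAz$.

Let $Z\sim N(z,S)$. By (A.4) and (C2), the covariance of the array $\{\varphi_h(t_{ij})AZ\}$ is dominated by that of the data. Adding independent Gaussian noise whose law is free of $z$ therefore reproduces the data. An estimator with finite price $\Lambda$ thus gives a randomized estimator $\tilde\theta=\widehat\theta/(c_*r_n)$ of $Az$, based on $Z$. By (A.3),

$$E_z\{a^T(\tilde\theta-Az)\}^2\le C\Lambda\|a\|_\Sigma^{2(1-\alpha)}\|a\|_1^{2\alpha},\qquad z\in\mathcal Z.$$

Put $\widehat z=(A^TA)^{-1}A^T\tilde\theta$. Let $F=A^Ta$ be a signed sum of $r$ rows from different groups of link $\nu$, so that $\|a\|_1=r$. Then $F^T(\widehat z-z)=(a-a')^T(\tilde\theta-Az)$, where $a'$ is the orthogonal projection of $a$ on $\ker A^T$. As $\zeta\to0$, we have $\|a'\|_\Sigma\to0$ and $\|a\|_\Sigma^2\to F^TSF\le2rs_\nu^2$. There are finitely many such $a$. We can therefore fix $\zeta$, independently of the estimator, so that for all these $F$,

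$$E_z\{F^T(\widehat z-z)\}^2\le\lambda^2s_\nu^{2(1-\alpha)}r^{1+\alpha},\qquad z\in\mathcal Z,\quad\lambda^2=C\Lambda. \tag{A.8}$$

Let $\mu(z)=E_z\widehat z$ and $\Delta(z)=\mu(z)-z$. Since $\widehat z$ is square integrable, we may differentiate under the Gaussian integral. A derivative of order $\ell\ge1$ of the density, in directions $v_1,\dots,v_\ell$ and divided by the density, has mean zero and $L^2$ norm at most $\sqrt{\ell!}\prod_i\|v_i\|_{S^{-1}}$. Hence, for $f$ in link $\nu$ and $z\in\mathcal Z$,

$$|\partial_{v_1}\cdots\partial_{v_\ell}f^T\mu(z)|\le\sqrt{\ell!}\,\lambda s_\nu^{1-\alpha}\prod_i\|v_i\|_{S^{-1}}. \tag{A.9}$$

For $\ell\ge2$, the same bound holds with $\Delta$ in place of $\mu$.

*Step 3: Comparing adjacent levels.* For each group $B$, draw $f_{B1},\dots,f_{BL}$ uniformly from $B$, and $x_{B1},\dots,x_{BL}$ uniformly from $\{0,\dots,L\}$. All draws are independent. Put

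$$z=\sum_{\nu=0}^N\rho_\nu\sum_{B\text{ in link }\nu}\ \sum_{i=1}^Lx_{Bi}\tilde f_{Bi},\qquad \rho_\nu=c_0b^{\nu/2}.$$

By (A.6), a small constant $c_0$ ensures that $z\in\mathcal Z$, even for arbitrary real $x_{Bi}\in[0,L]$. Let $G=E\nabla\Delta(z)$ be the expected Jacobian.

Fix a group $B$ of link $\nu$. Let $f$ be a further independent uniform draw from $B$, and put $H=\rho_\nu\partial_{\tilde f}f^T\Delta$. Then $EH(z)$ is $\rho_\nu$ times the average of $f^TG\tilde f$ over $B$. Let $z^{(\ell)}$ be $z$ with only the first $\ell$ terms of group $B$ retained, and write

$$e_\nu=\lambda s_\nu^{1-\alpha}(b^{\nu/2}/s_{\nu-1})^{L+1}.$$

By exchangeability, $\sum_{\ell=0}^L(-1)^{L-\ell}\binom L\ell EH(z^{(\ell)})$ is the expected mixed difference of $H$ along the $L$ terms of $B$. By (A.9), its absolute value is at most $Ce_\nu$. Since $z^{(L)}=z$,

$$|EH(z)|\le C\max_{\ell<L}|EH(z^{(\ell)})|+Ce_\nu.$$

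For $\ell<L$, let $\chi(x)=f^T\Delta(z^{(\ell)}+x\rho_\nu\tilde f)$ on $[0,L]$. By (A.9), $\chi$ differs from its Taylor polynomial of degree $L$ at zero by at most $Ce_\nu$. That polynomial is determined by its values at $0,\dots,L$, so

$$|H(z^{(\ell)})|=|\chi'(0)|\le C\sum_{x=0}^L|\chi(x)|+Ce_\nu.$$

For an integer $x$, the pair $(f,z^{(\ell)}+x\rho_\nu\tilde f)$ has the conditional law of $(f_{BL},z)$ given that $x_{BL}=x$ and $x_{Bi}=0$ for $\ell<i<L$. This event has probability at least $(L+1)^{-L}$. Consequently,

$$|EH(z)|\le CE|f_{BL}^T\Delta(z)|+Ce_\nu. \tag{A.10}$$

Suppose link $\nu$ has $r$ groups. For each realization, apply (A.8) with the signs of the numbers $f_{BL}^T\Delta(z)$. This gives $\sum_B|f_{BL}^T\Delta(z)|\le\lambda s_\nu^{1-\alpha}r^{(1+\alpha)/2}$. Now average (A.10) over $B$, and use (A.7) and $r\ge K_\nu$. With $\operatorname{tr}_{-1}G=0$, we obtain

$$|\operatorname{tr}_{\nu-1}G-\operatorname{tr}_\nu G|\le Cb^{-\nu/2}\{\lambda s_\nu^{1-\alpha}K_\nu^{-(1-\alpha)/2}+e_\nu\}.$$

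Next apply the second identity in (A.7) to $G+I=E\nabla\mu(z)$. Together with (A.9), it gives $|1+\operatorname{tr}_NG|\le\lambda s_N^{-\alpha}$. Adding these inequalities yields

$$1\le C\lambda\Big[s_N^{-\alpha}+\sum_{\nu=0}^Ns_\nu^{1-\alpha}b^{-\nu/2}\Big\{K_\nu^{-(1-\alpha)/2}+\Big(\frac{b^{\nu/2}}{s_{\nu-1}}\Big)^{L+1}\Big\}\Big]. \tag{A.11}$$

If $\widehat\theta$ is affine, so is $\Delta$, and the last term in braces can be dropped.

*Step 4: Choosing the noise levels.* Recall that $b^N>q/(4b)$ and $\lambda^2=C\Lambda$.

For (i), take $b=16$ and $s_N=b^{N/2}$, with $s_0=\dots=s_{N-1}$ sufficiently small. Then (A.11) gives $1\le C\lambda b^{-N\alpha/2}$, so $\Lambda\ge cq^\alpha$.

For (ii), choose $b$ with $3b^{\alpha-1/2}\le1/2$, which is possible because $\alpha<1/2$. Take $s_\nu=b^{\nu/2}2^{N-\nu}$. The $\nu$th summand in (A.11) is at most

$$Cb^{-N\alpha/2}\{(3b^{\alpha-1/2})^{N-\nu}+(b^{\alpha/2-1})^{N-\nu}\}.$$

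Both ratios are at most $1/2$. Thus again $1\le C\lambda b^{-N\alpha/2}$.

For (iii), take $s_\nu=b^{\nu/2}2^N$. Since $\alpha>1/2$, the term $s_N^{-\alpha}$ and every summand are at most $C2^Nb^{-N(1-\alpha)/2}$. Hence $1\le C\lambda4^Nb^{-N(1-\alpha)/2}$. Choosing $b$ with $b^\eta\ge16$ gives $\Lambda\ge c_\eta q^{1-\alpha-\eta}$. ∎

### Proof of Proposition 3

Put $\bar a_l=\sigma_l^{1-\alpha}a_l$ and $\pi=2/(1+\alpha)$. By (A.1) and (C2), separate fits with bandwidths $x(\sigma_l^2/n)^\gamma$ estimate $a^T\theta$ with risk at most

$$Cr_n^2\{x^{2(\beta-k)}\|\bar a\|_1^2+x^{-2k-1}\|\bar a\|_2^2\}. \tag{A.12}$$

We have $\|\bar a\|_1^2\le q^{1-\alpha}\|\bar a\|_\pi^2$ and $\|\bar a\|_2\le\|\bar a\|_\pi$. So at $x=q^{-(1-\alpha)\gamma}$, the bound is at most $Cr_n^2q^{\alpha(1-\alpha)}\|\bar a\|_\pi^2$.

For a decomposition attaining $\|a\|_{(1)}$, put $B_l=\sum_uu^{\beta-k}|a_{ul}|$ and $Q_l^2=\sigma_l^2\sum_uu^{-2k-1}a_{ul}^2$. Splitting the sum $a_l=\sum_ua_{ul}$ at any $v>0$ gives

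$$|a_l|\le v^{k-\beta}B_l+Cv^{k+1/2}Q_l/\sigma_l.$$

Minimizing over $v$ yields $|\bar a_l|\le CB_l^\alpha Q_l^{1-\alpha}$. By Hölder's inequality, $\|\bar a\|_\pi\le C\|B\|_1^\alpha\|Q\|_2^{1-\alpha}\le C\|a\|_{(1)}$. Part (i) now follows from Proposition 1(i).

For (ii), minimizing (A.12) over $x$ gives $R^*(a)\le Cr_n^2\|\bar a\|_2^{2(1-\alpha)}\|\bar a\|_1^{2\alpha}$. Let $s=q^{(1-\alpha)/2}$, and take $m_l=z_l\varphi_{h_l}$ with $z\in[-1,1]^q$ and $h_l$ as in (i). Then $\theta_l=c_*r_n(\sigma_l/s)^{1-\alpha}z_l$. As in Step 2 above, (A.4) shows that the data can be generated from $Z\sim N(z,s^2I)$. Rescaling the coordinates of $\widehat\theta$ gives an estimator $\widehat z$ with

$$E_z\{v^T(\widehat z-z)\}^2\le\lambda^2s^{2(1-\alpha)}\|v\|_2^{2(1-\alpha)}\|v\|_1^{2\alpha},\qquad\lambda^2=C\Lambda.$$

As in (A.9), $|\partial E_z\widehat z_l/\partial z_l|\le\lambda s^{-\alpha}$ on the cube. For $z$ uniform on $\{-1,1\}^q$, this implies $E(z^T\widehat z)/q\le\lambda s^{-\alpha}$. Taking $v=z$ gives $|E(z^T\widehat z)/q-1|\le\lambda s^{-\alpha}$. Hence $\lambda\ge s^\alpha/2$, which proves (ii). ∎

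### Proof of Proposition 4

By symmetry, assume $h_1\le h_2$. Let $S_l$ be the scalar smoother with weights $W_{ij}(h_l)$, and let $v(h)=\sum W_{ij}(h)^2$. When $\widehat V_i=V_i$, a visit with residuals $e_1,e_2$ contributes

$$\frac{e_2^2}{2h_2}I(|t_{ij}-t|\le h_2)+\frac{(e_1-\omega e_2)^2}{2h_1(1-\rho^2)}I(|t_{ij}-t|\le h_1),\qquad\omega=\rho\sqrt{h_1/h_2},$$

to the criterion. Writing $y_1,y_2$ for the two outcomes, we obtain

$$\widehat\theta_2=S_2y_2,\qquad\widehat\theta_1=S_2y_1+(S_1-S_2)(y_1-\omega y_2).$$

When $\widehat V_i=I$, the same formulas hold with $\omega=0$.

The weights of $S_2$ form a polynomial of degree at most $p$ on the larger window, and $S_1-S_2$ annihilates such polynomials. The two weight vectors are therefore orthogonal. It follows that $v$ is nonincreasing, and that

$$\operatorname{Var}\widehat\theta_1=v(h_2)+(1-2\omega\rho+\omega^2)\{v(h_1)-v(h_2)\}.$$

Either $h_2\le4h_1$ or $\omega\le1/2$. In both cases, the variance is at least $v(4h_1)/4$. Applying Cauchy–Schwarz to $\sum W_{ij}(h)(t_{ij}-t)^k=k!$ gives $v(h)\ge c/\{n\max(h,\delta_n)^{2k+1}\}$. By (A.3) with $a=(1,0)^T$,

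$$\Lambda\ge c\{n^\gamma\max(h_1,\delta_n)\}^{-2k-1}. \tag{A.13}$$

If $h_1\le C'\delta_n$ for a fixed constant $C'$, this bound tends to infinity and the claim follows. So assume $h_1>C'\delta_n$, with $C'$ large.

Take $m_2=0$ and $m_1=\varphi_{\epsilon h_1}$, where $\epsilon\ge1/C'$ is a small constant. By (A.1), $|S_1m_1|\le C\epsilon^{k+1}m_1^{(k)}(t)\le m_1^{(k)}(t)/2$. Thus $\widehat\theta_1-\widehat\theta_2$ has absolute bias at least $ch_1^{\beta-k}$. By (A.3) with $a=(1,-1)^T$,

$$\Lambda\ge c(n^\gamma h_1)^{2(\beta-k)}(1-\rho)^{-(1-\alpha)}. \tag{A.14}$$

Raise (A.13) to the power $1-\alpha$ and (A.14) to the power $\alpha$, and multiply. The bandwidth cancels, and the result follows. ∎

## References

Bickel PJ and Ritov Y, Nonparametric estimators which can be "plugged-in". Ann. Statist. 2003; 31: 1033-1053.

Boykin PO, Sitharam M, Tarifi M and Wocjan P, Real mutually unbiased bases. 2005; arXiv:quant-ph/0502024.

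Cameron PJ and Seidel JJ, Quadratic forms over GF(2). Indag. Math. 1973; 35: 1-8.

Chen K, Fan J and Jin Z, Design-adaptive minimax local linear regression for longitudinal/clustered data. Statistica Sinica 2008; 18: 515-534.

Chen K and Jin Z, Local polynomial regression analysis of clustered data. Biometrika 2005; 92: 59-74.

Derumigny A and Schmidt-Hieber J, On lower bounds for the bias-variance trade-off. Ann. Statist. 2023; 51: 1510-1533.

Donoho DL, Statistical estimation and optimal recovery. Ann. Statist. 1994; 22: 238-270.

Donoho DL and Low MG, Renormalization exponents and optimal pointwise rates of convergence. Ann. Statist. 1992; 20: 944-970.

Juditsky A and Nemirovski A, On polyhedral estimation of signals via indirect observations. Electron. J. Statist. 2020; 14: 458-502.

Kiefer J and Wolfowitz J, The equivalence of two extremum problems. Canad. J. Math. 1960; 12: 363-366.

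Kuks J and Olman W, Minimax linear estimation of regression coefficients II (in Russian). Izv. Akad. Nauk Eston. SSR 1972; 21: 66-72.

Li KC, Minimaxity of the method of regularization on stochastic processes. Ann. Statist. 1982; 10: 937-942.

Lions JL and Peetre J, Sur une classe d'espaces d'interpolation. Publ. Math. IHÉS 1964; 19: 5-68.

Low MG, Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 1995; 23: 824-835.

Wang N, Marginal nonparametric kernel regression accounting for within-subject correlation. Biometrika 2003; 90: 43-52.

Xiang D, Qiu P and Pu X, Nonparametric regression analysis of multivariate longitudinal data. Statistica Sinica 2013; 23: 769-789.
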